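# Data Mining on a Budget: A Short Proof of the Cost of Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much random matrix theory does it take to price an asset when investors mine data? No theorem from it is needed. I give a short, self-contained proof of the main result of Ke (2023), which characterizes posterior variance, risk premium, price volatility and price informativeness when predictors are numerous relative to the training history. The investor's regression obeys an exact budget constraint on degrees of freedom. The constraint is monotone, so one inequality and one variance calculation determine how much she learns about every predictor. The same constraint shows that excessive data mining lowers price informativeness under informative as well as uninformative priors.

**JEL Code:** C11, G12, G14

**Keywords:** Data mining, Price informativeness, Ridge regression, Degrees of freedom

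## 1 Introduction

An investor can buy more predictors, but she cannot buy a longer history on which to train them. Ke (2023) studies what this does to prices. In that model a Bayesian investor forecasts a payoff from $P_1$ predictors, some true and some redundant, using $T$ past observations. The main result, Proposition 4.1, expresses four equilibrium quantities through the Marchenko–Pastur function of complexity $c=P_1/T$. Its corollary is that price informativeness eventually falls as the investor mines more data.

However, the existing proof is much heavier than the model. It goes through six auxiliary lemmas, uses the Burkholder–Davis–Gundy inequality and a Borel–Cantelli argument, and still imports the Marchenko–Pastur theorem. It treats a correctly specified model first and reaches the data mining model by substitution.

In this paper, I prove the proposition directly and quote no limit theorem. The investor has $T$ degrees of freedom. Each predictor absorbs some of them, and a fraction $\hat r$ is left in the residuals. The amount that a predictor absorbs is, up to a small error, an increasing function $g$ of what is left. The budget therefore reads

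$$\hat r+c\,g(\hat r)\approx 1 .$$

The left side has slope at least one. The random number $\hat r$ is thus no farther from the deterministic solution than the error in the budget. This one observation shows that $\hat r$ concentrates, identifies its limit, and gives the limit for each predictor separately. True and redundant predictors then need no separate treatment.

The argument also yields more than the original statement. It gives an error rate, and it needs neither vanishing third moments nor a fourth moment for the noise. The eventual decline in price informativeness follows for informative priors too, a case that Ke (2023) supports numerically.

**Literature** This paper relates to work on high-dimensional learning in asset pricing, such as Martin and Nagel (2022) and Kelly et al. (2024). The shortest earlier route to the proposition that I know combines the ridge calculation of Dobriban and Wager (2018) with Yaskov's (2016) short proof of the theorem of Marchenko and Pastur (1967). That route still uses martingale concentration and complex Stieltjes transforms, and it controls only an average over all predictors. For individual directions, Hastie et al. (2022) invoke Rubio and Mestre (2011); see Stark and Dörnemann (2026) for recent quantitative results. Section 3.1 compares the routes.

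This paper also builds on leave-one-out arguments, and I claim none of its ingredients as new. The closest in spirit is Simon et al. (2021), who combine a conservation law with the removal of one feature in a derivation they describe as nonrigorous. Jacot et al. (2020) give a closely related rigorous fixed-point argument for Gaussian features, and El Karoui (2013) leaves out one predictor in robust regression. Applying the stability of a fixed-point equation directly to a random trace is standard for local laws (Benaych-Georges and Knowles (2016)). Passing from approximate values to approximate derivatives appears in Cheng and Montanari (2022), and degrees-of-freedom formulas for ridge risk appear in Bach (2023). My contribution is to reduce these ideas to a complete real-variable proof under the moment conditions of the pricing model.

Section 2 states the model, Section 3 gives the results, and Section 4 concludes. Appendix A contains the proofs and Appendix B the variance calculation.

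## 2 The Asset Pricing Model

### 2.1 Environment

A risky asset in supply $Q$ pays

$$f_{t+1}=\beta'\tilde X_t+\epsilon_{t+1},$$

where $\tilde X_t$ holds $P$ true predictors. The investor has risk aversion $\rho$. She observes a vector $X_t$ of $P_1$ predictors, of which $P_x$ are true and the rest are redundant.

**Assumption 1.** The predictors, the coefficients and the noise are mutually independent, and:

1. The values of all predictors at all dates are independent, with mean $0$, variance $\sigma_x^2>0$ and fourth moment at most $K\sigma_x^4$, for a constant $K\ge2$.
2. The $\beta_i$ are i.i.d. with mean $0$ and variance $b_*/P$, where $b_*>0$.
3. The $\epsilon_t$ are i.i.d. with mean $0$ and variance $\sigma^2>0$.

These are Assumptions 1 and 2 of Ke (2023), without the third-moment conditions and the fourth moment of the noise. I have made explicit the independence across dates and the common fourth-moment bound that Lemmas 4 and 5 of that paper use. Predictors need not be identically distributed.

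### 2.2 Investor's Learning Problem

The investor's prior on her coefficients is $N(0,\sigma_\beta^2I/P_1)$. Define

$$c=\frac{P_1}{T},\qquad \kappa=\frac{P_x}{P},\qquad s=b_*\sigma_x^2\kappa,\qquad \hat\sigma^2=\sigma^2+b_*\sigma_x^2(1-\kappa),\qquad \tau=\frac{c\,\hat\sigma^2}{\sigma_x^2\sigma_\beta^2}.$$

Here $\kappa$ is data efficacy, $s$ is the payoff variance covered by her data, $\hat\sigma^2$ is the remaining variance, and $\tau$ is shrinkage.

Let $\mathbf X$ be the $T\times P_1$ matrix of past predictors and $\mathbf f$ the vector of corresponding payoffs. Put $\Gamma=(\sigma_x^2\tau I+\mathbf X'\mathbf X/T)^{-1}$. As in equations (8) and (12)–(14) of Ke (2023), her forecast, its posterior variance and the price are

$$\hat\theta_t=\frac1T X_t'\Gamma\mathbf X'\mathbf f,\qquad V_t=\frac{\hat\sigma^2}{T^2}X_t'\Gamma\mathbf X'\mathbf X\Gamma X_t,\qquad p_t=\hat\theta_t-\rho Q\,(V_t+\hat\sigma^2). \tag{1}$$

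### 2.3 Pricing Moments

The risk premium, price volatility and forecasting price efficiency are the unconditional moments

$$RP=E[f_{t+1}-p_t],\qquad Vol=\operatorname{Var}(p_t),\qquad FPE=\frac{\operatorname{Cov}(f_{t+1},p_t)^2}{\operatorname{Var}(p_t)}.$$

The last is the variance of the fitted value in a regression of payoff on price. For a random variable $Y$, I write $\|Y\|_2=(E Y^2)^{1/2}$.

## 3 Equilibrium Pricing

### 3.1 Complexity and the Degrees-of-Freedom Budget

Let

$$m=m(\tau;c)=\frac{-(1-c+\tau)+\sqrt{(1-c+\tau)^2+4c\tau}}{2c\tau}, \tag{2}$$

write $m_\tau=\partial m/\partial\tau$, and define

$$\mathcal E=s(1-\tau m),\qquad \mathcal M=s(1-2\tau m-\tau^2m_\tau),\qquad \mathcal V=\hat\sigma^2c\,(m+\tau m_\tau),\qquad \mathcal L=\mathcal M+\mathcal V .$$

The following is Proposition 4.1 of Ke (2023), with a rate added.

**Proposition 3.1 (Equilibrium pricing with data mining)**
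*Suppose Assumption 1 holds. Let $P_1,T\to\infty$ with $(c,\tau)$ in a compact subset of $(0,\infty)^2$. Then, uniformly in $\kappa\in[0,1]$, each of*

$$\|V_t-\mathcal V\|_2,\qquad RP-\rho Q(\mathcal V+\hat\sigma^2),\qquad Vol-\mathcal L,\qquad FPE-\frac{\mathcal E^2}{\mathcal L}$$

*is $O(T^{-1/4})$. In particular, if $c$, $\kappa$ and $\tau$ converge, then $V_t$, $RP$, $Vol$ and $FPE$ converge to these formulas evaluated at the limits.*

The proof rests on one lemma. Let

$$Z=\frac{\mathbf X}{\sigma_x\sqrt T},\qquad G=G(\tau)=(\tau I+Z'Z)^{-1}.$$

**Lemma 1 (Every predictor is learned equally well)**
*Under the conditions of Proposition 3.1,*

$$\max_j\|G_{jj}-m\|_2=O(T^{-1/2}),\qquad \max_j\|(G^2)_{jj}+m_\tau\|_2=O(T^{-1/4}).$$

The number $1-\tau G_{jj}$ is the share of coefficient $j$ that passes into its own estimate. It is also the number of degrees of freedom that predictor $j$ absorbs. By Lemma 1, a redundant predictor absorbs as much as a true one. This is the cost of complexity.

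The table shows what the proof replaces.

| Task | Earlier proofs | This proof |
|---|---|---|
| Show that the trace concentrates | Martingale inequality (Ke; quoted by Yaskov) | Inequality (8) |
| Identify its limit | Quoted theorem (Ke; Dobriban and Wager), or complex resolvent bounds and a choice of root (Yaskov) | Inequality (8) |
| Restrict to the true predictors | Symmetry among predictors, or the Rubio–Mestre theorem | Not needed: the bounds hold for each $j$ |
| Pass from $G$ to $G^2$ | Stieltjes continuity theorem, or convergence of analytic functions | One difference quotient |

*Remark 1 (Units).* Ke (2023) prints $\tau=c\hat\sigma^2/\sigma_\beta^2$. This agrees with my definition when $\sigma_x^2=1$, the normalization used in its random matrix lemmas. For other values, the penalty entering (2) must be measured relative to the predictor variance, as it is in Remark 4 of that paper.

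*Remark 2 (Posterior variance).* I keep the original sandwich formula for $V_t$. The conjugate Gaussian posterior variance would instead be $\hat\sigma^2X_t'\Gamma X_t/T$. The same proof covers that choice. One replaces $\mathcal V$ by $\hat\sigma^2cm$ in the first two conclusions, and the limits of $Vol$ and $FPE$ do not change.

### 3.2 Optimal Data Mining

The budget also simplifies the comparative statics. Let $h=c(1-\tau m)$ be the limiting fraction of degrees of freedom that the investor spends. Let $v=s+\hat\sigma^2=\sigma^2+b_*\sigma_x^2$ be the total payoff variance.

**Lemma 2 (Closed forms)**
*The number $h$ is the smaller root of $(1-h)(c-h)=\tau h$, and*

$$\mathcal E=\frac{sh}{c},\qquad \mathcal V=\frac{\hat\sigma^2h^2}{c-h^2},\qquad \mathcal M=\frac sc\cdot\frac{(1+c-2h)h^2}{c-h^2}. \tag{3}$$

*Consequently*

$$\mathcal L=\frac{h^2A}{c},\qquad \frac{\mathcal E^2}{\mathcal L}=\frac{s^2}{cA},\qquad\text{where } A=\frac{v+s(1-2h)/c}{1-h^2/c}. \tag{4}$$

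The uninformative prior $\sigma_\beta^2=\infty$ means the limit $\tau\downarrow0$ of these formulas. Then $h=\min(1,c)$, and for $c\neq1$

$$\mathcal E=\mathcal M=s\min(1,1/c),\qquad \mathcal V=\hat\sigma^2\,\frac{\min(1,c)}{|1-c|}.$$

These are the ridgeless formulas in Lemma 2 of Ke (2023). In the rest of this section, $Vol$ and $FPE$ denote the limits (4), and data mining is an increase in $c$.

**Corollary 1 (Excess data mining lowers volatility and informativeness)**
*Let $\kappa:(0,\infty)\to(0,1]$ be a differentiable, increasing and concave function of $c$. Let $\sigma_\beta^2$ be either a constant in $(0,\infty]$ or the correct prior variance $\kappa(c)b_*$. Then*

$$\frac{d\log Vol}{d\log c}\to-1,\qquad \frac{d\log FPE}{d\log c}\to-1\qquad\text{as }c\to\infty .$$

*In particular, both are strictly decreasing for large $c$. If also $\kappa(0+)=0$, then $FPE$ attains its maximum at a finite $c^*>0$.*

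The case $\sigma_\beta^2=\infty$ contains Corollary 1 of Ke (2023). Under all these priors, once data efficacy has saturated and complexity is high, doubling the number of predictors roughly halves price informativeness.

*Remark 3 (Order of limits).* Under Assumption 1 one cannot set $\tau=0$ before letting $T\to\infty$. Take predictors proportional to $\pm e^{-1/U}$, with a fair sign and $U$ uniform on $(0,1)$. For $0<a<1$, with probability at least $a^{P_1T}$ we have $0<\operatorname{tr}Z'Z\le Ce^{-2/a}$, where $C$ does not depend on $a$. The pseudoinverse satisfies $\operatorname{tr}(Z'Z)^+\ge1/\operatorname{tr}Z'Z$. Letting $a\downarrow0$ shows that the ridgeless $V_t$ has infinite mean at every finite $T$.

## 4 Conclusion

The pricing formulas of the data mining model follow from a budget constraint. A fixed history supplies $T$ degrees of freedom, all predictors draw on them equally, and monotonicity determines how much each receives. When new predictors add little signal, they mainly take degrees of freedom from the useful ones, and price informativeness falls. The proof uses independence across predictors, so correlated signals would require a further argument.

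## A Proofs

The first two proofs, together with Lemma 3 in Appendix B, are the whole proof of the main result.

**Proof of Lemma 1**

*Step 1: the budget.* Let $z_j$ be column $j$ of $Z$. Let $R=(I_T+ZZ'/\tau)^{-1}$, and let $R_j$ be the same matrix computed without column $j$. Then $0\preceq R_j\preceq I$, and $R_j$ is independent of $z_j$. Set

$$q_j=z_j'R_jz_j\ge0,\qquad \hat r=\frac1T\operatorname{tr}R\ge0,\qquad g(q)=\frac{q}{\tau+q}.$$

Multiplying by $R^{-1}=R_j^{-1}+z_jz_j'/\tau$ verifies the Sherman–Morrison identity

$$R=R_j-\frac{R_jz_jz_j'R_j}{\tau+q_j}. \tag{5}$$

Since $GZ'=Z'R/\tau$, we have $I-\tau G=Z'RZ/\tau$. By (5), the $j$th diagonal entry of this matrix is $g(q_j)$. Its trace is $\operatorname{tr}(RZZ'/\tau)=\operatorname{tr}(I_T-R)$. Hence, exactly,

$$G_{jj}=\frac1{\tau+q_j},\qquad \hat r+\frac1T\sum_{j=1}^{P_1}g(q_j)=1. \tag{6}$$

*Step 2: each $q_j$ is close to $\hat r$.* By (5) and $R_j^2\preceq R_j$, we have $0\le\operatorname{tr}R_j-\operatorname{tr}R\le1$. Lemma 3, with $y=\sqrt Tz_j$ and $D=R_j/T$, gives $\|q_j-\operatorname{tr}R_j/T\|_2\le\sqrt{K/T}$. Therefore

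$$\|q_j-\hat r\|_2\le\delta:=\sqrt{K/T}+1/T. \tag{7}$$

*Step 3: monotonicity.* On $[0,\infty)$ the function $g$ is increasing and $1/\tau$-Lipschitz. Let $r\in(0,1)$ be the solution of $r+cg(r)=1$. The numbers $\hat r-r$ and $g(\hat r)-g(r)$ have the same sign, so by (6)

$$|\hat r-r|\le|\hat r+cg(\hat r)-1|=\Big|\frac1T\sum_j\big(g(\hat r)-g(q_j)\big)\Big|\le\frac1{\tau T}\sum_j|\hat r-q_j|. \tag{8}$$

With (7), this gives $\|q_j-r\|_2\le(1+c/\tau)\delta$. By (6),

$$\Big\|G_{jj}-\frac1{\tau+r}\Big\|_2\le\frac{(1+c/\tau)\,\delta}{\tau^2}\qquad\text{for every } j.$$

In terms of $\mu=1/(\tau+r)$, the equation for $r$ reads $c\tau\mu^2+(1-c+\tau)\mu=1$. Its only positive root is (2), so $\mu=m$. This proves the first claim.

*Step 4: the square.* For $0<\eta\le1$, the matrix

$$G(\tau)^2-\frac{G(\tau)-G(\tau+\eta)}{\eta}=\eta\,G(\tau)^2G(\tau+\eta)$$

has operator norm at most $\eta/\tau^3$. Apply the first claim at $\tau$ and at $\tau+\eta$. Since $m$ is smooth, $\|(G^2)_{jj}+m_\tau\|_2=O(\eta+T^{-1/2}/\eta)$ uniformly in $j$. Take $\eta=T^{-1/4}$. □

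**Proof of Proposition 3.1** Write $\simeq$ for equality up to an error that is $O(T^{-1/4})$ in $\|\cdot\|_2$.

Let $x=X_t/\sigma_x$. Let $b_j$ be $\sigma_x$ times the true coefficient of the $j$th observed predictor, so that $b_j=0$ if it is redundant. Then $Z$, $x$ and $b$ are independent, $E[xx']=I$, and $E[bb']$ is diagonal with trace $s$. The payoffs are

$$\mathbf f=\sqrt T\,Zb+u,\qquad f_{t+1}=x'b+u_0,$$

where $u$ and $u_0$ collect the unobserved predictors and the noise. Given $(Z,x,b)$, the $T+1$ entries of $(u,u_0)$ have mean zero and variance $\hat\sigma^2$, and are uncorrelated.

Put $H=GZ'Z=I-\tau G$ and $N=GZ'ZG=G-\tau G^2$. Then (1) becomes

$$\hat\theta_t=x'Hb+\frac{x'GZ'u}{\sqrt T},\qquad V_t=\frac{\hat\sigma^2}{T}\,x'Nx .$$

The diagonals of $N$, $H$ and $H^2=I-2\tau G+\tau^2G^2$ are all given by Lemma 1. Also $\operatorname{tr}N^2\le P_1/\tau^2$, so Lemma 3 gives $x'Nx/T\simeq\operatorname{tr}N/T$. Thus

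$$
\begin{aligned}
V_t&\simeq\frac{\hat\sigma^2}{T}\sum_jN_{jj}\simeq\mathcal V,\\
E[f_{t+1}\hat\theta_t]&=E[b'Hb]=\sum_jE[b_j^2]\,E[H_{jj}]\simeq\mathcal E,\\
E[\hat\theta_t^2]&=E[b'H^2b]+E[V_t]=\sum_jE[b_j^2]\,E[(H^2)_{jj}]+E[V_t]\simeq\mathcal M+\mathcal V .
\end{aligned}
$$

By the first line, $p_t\simeq\hat\theta_t-\rho Q(\mathcal V+\hat\sigma^2)$. Both $f_{t+1}$ and $\hat\theta_t$ have mean zero and bounded second moment. The Cauchy–Schwarz inequality therefore gives

$$RP\simeq\rho Q(\mathcal V+\hat\sigma^2),\qquad Vol\simeq\mathcal L,\qquad \operatorname{Cov}(f_{t+1},p_t)\simeq\mathcal E .$$

It remains to divide. We have $\mathcal L\simeq E[\hat\theta_t^2]\ge E[V_t]\simeq\mathcal V$, and by (2)

$$\mathcal V=\hat\sigma^2\,\partial_\tau(c\tau m)=\frac{\hat\sigma^2}{2}\left(\frac{1+c+\tau}{\sqrt{(1+c+\tau)^2-4c}}-1\right).$$

This is bounded away from zero on the compact set, so $FPE\simeq\mathcal E^2/\mathcal L$. □

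**Proof of Lemma 2** With $r$ as in Step 3, we have $h=cg(r)=1-r$. Hence $0<h<\min(1,c)$ and

$$(1-h)(c-h)=\frac{rc\tau}{\tau+r}=\tau h .$$

The two roots have product $c>h^2$, so $h$ is the smaller one. Writing the equation as $\tau=c/h+h-1-c$ gives $\partial_\tau h=-h^2/(c-h^2)$. By the definitions,

$$\mathcal E=\frac{sh}{c},\qquad \mathcal V=-\hat\sigma^2\,\partial_\tau h,\qquad \mathcal M=\frac sc\,\partial_\tau(\tau h)=\frac sc\,(2h-1-c)\,\partial_\tau h .$$

This is (3). Adding $\mathcal M$ and $\mathcal V$ gives (4). □

**Proof of Corollary 1** The function $\kappa$ has a limit $\kappa_\infty\in(0,1]$. By concavity,

$$0\le c\kappa'(c)\le2\big(\kappa(c)-\kappa(c/2)\big)\to0 .$$

Under each prior, $\zeta=\tau/c$ is a smooth nonnegative function of $\kappa$ alone, with $\zeta=0$ when $\sigma_\beta^2=\infty$. Solving the quadratic in Lemma 2,

$$h=\frac{2}{B+\sqrt{B^2-4/c}},\qquad B=1+\zeta+\frac1c .$$

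So $h$ and $A$ are smooth functions of $(1/c,\kappa)$ near $(0,\kappa_\infty)$. At that point they equal $1/(1+\zeta)>0$ and $v>0$. By (4), each of $Vol$ and $FPE$ has the form $F(1/c,\kappa(c))/c$, with $F$ smooth and positive near that point. Its elasticity is therefore

$$-1+O\big(1/c+c\kappa'(c)\big)\to-1 .$$

For the last claim, rewrite (4) as

$$FPE=\frac{s^2(1-h^2/c)}{s(1-h^2/c)+s(c-h)^2/c+c\hat\sigma^2}.$$

This is continuous on $(0,\infty)$, with value $0$ at $c=1$ in the ridgeless case. It is at most $s$, so it tends to zero as $c\downarrow0$. It is positive for large $c$ and tends to zero as $c\to\infty$. It therefore attains its maximum. □

## B Auxiliary Theoretical Result

The following standard bound is the only probabilistic estimate that the proofs use beyond Cauchy–Schwarz.

**Lemma 3**
*Let $y$ have independent entries with mean $0$, variance $1$ and fourth moment at most $K$, where $K\ge2$. Let $D$ be a bounded random symmetric matrix independent of $y$. Then*

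$$E\big[(y'Dy-\operatorname{tr}D)^2\big]\le K\,E[\operatorname{tr}D^2].$$

*Proof.* Condition on $D$ and write

$$y'Dy-\operatorname{tr}D=\sum_iD_{ii}(y_i^2-1)+2\sum_{i<k}D_{ik}\,y_iy_k .$$

The summands have mean zero and are pairwise uncorrelated. The second moment is thus at most

$$(K-1)\sum_iD_{ii}^2+2\sum_{i\ne k}D_{ik}^2\le K\operatorname{tr}D^2 .\qquad\square$$
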